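\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\En}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\LDS}{\mathcal{LDS}}

\title{Rhythms, mosaics, and correlated equilibria\\ in asymmetric neural circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asymmetric firing-rate network can be read as a game in which each neuron minimizes its own energy. Nash equilibria of this game describe steady states, and leave oscillations and chaos unexplained. In this work, we show that correlated equilibria fill the gap. We consider networks with a common time constant, a bounded, monotone, Lipschitz activation, and self-excitation weaker than dissipation. Along every trajectory, the instantaneous rates have bounded swap regret, and their long-run statistics are correlated equilibria. The same objects appear in space. If each unit is resolved into a mosaic of neurons, wired in proportion to the overlap of their territories, then the steady patterns give exactly the finitely supported correlated equilibria. We prove that a network with synaptic matrix $W$ has a unique correlated equilibrium at every input if and only if $gW-\Id$ is Lyapunov diagonally stable for every chord slope $g$ of the activation. Outside one borderline case, this condition is also necessary and sufficient for all mosaics to be monostable at every input. Diagonal stability, the standard sufficient certificate, thus acquires an exact meaning in the game. Finally, we exhibit a monostable cortical motif that has several equilibria once each population is split in two, and we show that the assumption of a common time constant cannot be dropped.
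\end{abstract}

\section*{Introduction}

Energy functions explain why symmetric neural networks converge and what they compute~\citep{Hopfield}. Excitatory-inhibitory (E-I) circuits are not symmetric, and for them minimization gives way to competition. Seung et al.~\citep{Seung} found a minimax structure in circuits with antisymmetric E-I coupling. Betteti, Retnaraj, Davydov, Cort\'es, and Bullo~\citep{Betteti} recently assigned an energy to each neuron of an arbitrary firing-rate network, and interpreted steady states through the Nash equilibria of the resulting game. They paired the game with Lyapunov diagonal stability ($\LDS$), a classical certificate of global convergence~\citep{FortiTesi}. Their conjecture that the certificate remains valid under heterogeneous dissipation has since been proved~\citep{Retnaraj}.

Asymmetric networks, however, need not converge. On a limit cycle or a chaotic attractor, the activity may stay away from every Nash equilibrium. \emph{What are the neurons playing when they do not settle?} A second gap is related to the first. The $\LDS$ condition is sufficient, but not necessary, for a unique Nash equilibrium and for monostability. It is therefore unclear which property of the game it expresses.

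Game theory suggests a candidate for both gaps, the correlated equilibrium of Aumann~\citep{Aumann}. Foster and Vohra~\citep{FosterVohra} showed that it is reached by players who best respond to calibrated forecasts. Ahunbay~\citep{Ahunbay} studied first-order versions of it for gradient dynamics, together with their duality with Lyapunov functions. Piliouras et al.~\citep{Piliouras} found that replicator dynamics in generic $2\times2$ games satisfy unusually strong regret guarantees. Concerning uniqueness, Ui~\citep{Ui} proved that a smooth game with a weighted strictly monotone payoff gradient has only one correlated equilibrium. Bergemann and Morris~\citep{BergemannMorris} described Gaussian equilibria of symmetric quadratic games through their covariances. We use ideas from this line of work. In particular, the sufficiency half of our uniqueness theorem adapts Ui's argument. To our knowledge, the converse and its consequences for neural circuits are new.

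In this manuscript, we study networks with a common time constant, a bounded, monotone, Lipschitz activation, and self-excitation weaker than dissipation. The weights between distinct neurons are arbitrary. First, we show that the long-run statistics of the instantaneous rates are always correlated equilibria. Second, we identify finitely supported correlated equilibria with steady spatial patterns in neuron-level versions of the network. Third, we prove that uniqueness of the correlated equilibrium at all inputs is \emph{equivalent} to diagonal stability. Beyond the threshold of diagonal stability, the proof builds a neuron-level circuit of explicit size with several equilibria. Formal statements and proofs are in the supporting information (SI).

\section*{Taking the game beyond steady states}

\subsection*{Energies and recommendations}

We consider the firing-rate network
\begin{equation}\label{eq:FR}
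\dot x=-x+\Phi(Wx+u),
\end{equation}
with synaptic matrix $W\in\real^{N\times N}$ and constant input $u$. The map $\Phi$ applies to each coordinate a nondecreasing function $\phi:\real\to[0,M]$ with Lipschitz constant $\ell$. The main example is the saturating activation $[\,\cdot\,]_0^1$, for which $\ell=M=1$. In the game of~\citep{Betteti}, neuron $i$ chooses a rate $r_i$ and pays
\begin{equation}\label{eq:energy}
\En^i(r)=F(r_i)-\tfrac12W_{ii}r_i^2-r_i\,h_i(r),\qquad h_i(r)=\sum_{j\ne i}W_{ij}r_j+u_i,
\end{equation}
where $F$ is a primitive of $\phi^{-1}$. We assume throughout that $\ell W_{ii}<1$, which is automatic without self-excitation. Each energy is then strongly convex in its own rate, and the Nash equilibria are the equilibria of~\eqref{eq:FR}.

Suppose now that a vector of rates $R$ is drawn at random, and that neuron $i$ is told only its own entry $R_i$. The law of $R$ is a \emph{correlated equilibrium} if no neuron can lower its mean energy by playing some function $\psi(R_i)$ instead. For the energies~\eqref{eq:energy}, this reduces to
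\begin{equation}\label{eq:CEmain}
R_i=\phi\big(\EE[(WR+u)_i\mid R_i]\big)\qquad\text{correlated equilibrium}.
\end{equation}
Each neuron responds to the mean input that accompanies its own rate.

\subsection*{A neuron has nothing to regret}

The state $x$ is a low-pass filtered copy of the \emph{instantaneous rate}
\[
r(t)=\Phi(Wx(t)+u).
\]
The two agree at equilibrium. Away from equilibrium, we take $r$ as the action being played. For every trajectory starting in $[0,M]^N$, every neuron, and every replacement rule $\psi$, Theorem~\ref{thm:time} gives
\begin{equation}\label{eq:regretmain}
\int_0^T\Big[\En^i(r)-\En^i\big(\psi(r_i),r_{-i}\big)\Big]dt\le M^2\sum_j|W_{ij}|\qquad\text{bounded swap regret}.
\end{equation}
The bound does not grow with $T$. Moreover, every limit of the time statistics of $r$ is an exact correlated equilibrium, whether the motion is periodic or chaotic. The reason is that the voltage of a neuron is a single number. It crosses each level equally often upward and downward, up to one crossing, so it is a calibrated forecast of the synaptic input.

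The Wilson-Cowan limit cycle is an instance. It requires $w_{EE}>1$, so the excitatory population cannot be treated as one convex player. Divide it into $k>w_{EE}$ neurons that share its outgoing weights equally. The population mean obeys the same equations as before, and each self-weight is $w_{EE}/k<1$. The cycle is then a correlated equilibrium of the $k+1$ neurons, with the phase of the rhythm as the correlating device.

\section*{From populations to mosaics}

A unit of~\eqref{eq:FR} usually stands for a population. Suppose that the neurons of each population tile a common piece of tissue, each with its own territory, and that different populations use different tilings. In the spirit of Peters' rule~\citep{Rees}, let weights be proportional to overlap. A neuron of type $i$ with territory $C$ receives from a neuron of type $j$ with territory $C'$ the weight
\begin{equation}\label{eq:mosaicmain}
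\widehat W_{(i,C),(j,C')}=W_{ij}\,\frac{|C\cap C'|}{|C|},
\end{equation}
and it receives the input $u_i$. We call the resulting network a \emph{mosaic} of $W$. Territories may be arbitrary measurable sets. A mosaic inherits Dale's law and E-I reciprocity from $W$, and its spatially uniform states follow~\eqref{eq:FR} exactly.

A territory plays the part of a player's private information. Pick a point of the tissue at random and record the rates of the $N$ neurons covering it. If the mosaic is at equilibrium, the record satisfies~\eqref{eq:CEmain}. Conversely, every correlated equilibrium with finite support arises in this way (Proposition~\ref{prop:mosaic}). Rhythms in time and patterns in space are therefore solutions of the same game.

\section*{Diagonal stability is the absence of correlation}

\subsection*{An exact threshold}

Define the \emph{critical gain}
\[
g^\star=\sup\{g\ge0:\ gW-\Id\in\LDS\}.
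\]
Our main result is Theorem~\ref{thm:main}. If $\ell<g^\star$, then at every input the Nash equilibrium is the only correlated equilibrium, and every mosaic is monostable. If $\ell>g^\star$, then at some input there is a second correlated equilibrium. It is a steady state of a mosaic with at most
\begin{equation}\label{eq:size}
4+\sqrt{2N}\;\frac{g^\star}{\ell-g^\star}\,\max_i\,(1-\ell W_{ii})\qquad\text{neurons per population}.
\end{equation}
At $\ell=g^\star$, uniqueness of the correlated equilibrium fails precisely when $\phi$ has a straight segment of slope $\ell$. In this borderline case our construction uses infinitely many rates, and we do not decide whether a finite mosaic can replace it. For the saturating activation, the result reads
\[
\boxed{\ W-\Id\in\LDS\iff\text{every input has a unique correlated equilibrium}\ }
\]

For the same activation, uniqueness of the Nash equilibrium at all inputs means that $\Id-W$ is a $\mathcal P$-matrix~\citep{Nozari}, which is co-NP-complete to decide~\citep{Coxson}. The stronger uniqueness property above is one linear matrix inequality. The equivalence also marks the limit of a familiar proof method. No Lyapunov function that is a sum of functions of single voltages, of whatever shape, can certify monostability at all inputs beyond the diagonal threshold (Corollary~\ref{cor:sep}).

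\subsection*{A monostable motif conceals patterns}

Consider an excitatory population E, with somatostatin (S) and parvalbumin (P) interneurons. As in visual cortex~\citep{Pfeffer}, let S inhibit E and P, and let P inhibit E and itself. With equal weights, no recurrent excitation, and the order (E, S, P),
\begin{equation}\label{eq:ESP}
W=w\begin{pmatrix}0&-1&-1\\1&0&0\\1&-1&-1\end{pmatrix}.
\end{equation}
With the saturating activation, this network is monostable for every input and every $w>0$. Now give each population two neurons, each covering half of a ring. Rotate the P tiling by $30^\circ$ and the S tiling by $60^\circ$ from the E tiling. For $w\ge17$, whenever the uniform equilibrium lies in the linear range, it is unstable and coexists with at least two patterned equilibria (Proposition~\ref{prop:ESP}). No simulation of the population model~\eqref{eq:FR} would show them, but the failure of $\LDS$ does signal the risk.

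\subsection*{One input at a time}

The game also gives a criterion for a single input. For the saturating activation, a unique correlated equilibrium implies monostability, provided no neuron rests exactly at a corner of the activation (Corollary~\ref{cor:single}). This applies to networks that are not $\LDS$.

The common time constant matters here. Proposition~\ref{prop:hetero} gives four neurons whose only correlated equilibrium is silence, and which nevertheless oscillate forever when two of them are made fast. Thus, for the saturating activation, uniqueness at \emph{all} inputs guarantees stability for arbitrary time constants, by our theorem together with~\citep{Retnaraj}. Uniqueness at \emph{one} input does not.

\section*{Conclusions}

\subsection*{One solution concept for three phenomena}

Under our standing assumptions, steady states, rhythms, and mosaic patterns all give correlated equilibria of the neuronal energies. Diagonal stability is exactly the condition under which this set is a single point at every input. The conservatism of $\LDS$ as a test for a population model then has an explanation. Up to the borderline case, it is the exact test for all mosaics that the population model could represent.

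\subsection*{Geometry and timescales}

Our general construction places no restriction on the shape of territories, although arcs suffice for~\eqref{eq:ESP}. The threshold for tilings by intervals or by convex planar regions remains open. We also do not determine which patterns are stable. Finally, Proposition~\ref{prop:hetero} shows that firing-rate networks with unequal time constants call for a weaker solution concept.

\newpage
\section*{\Huge Supporting information}

\section{Preliminaries}

\subsection{Notation}

We write $\Id$ for the identity matrix, $W_{JJ}$ for a principal submatrix, and $\odot$ for the entrywise product. Identities between random variables hold almost surely. A network is \emph{monostable} at an input if it has a globally asymptotically stable (GAS) equilibrium there. A \emph{chord slope} of $\phi$ is a number $(\phi(b)-\phi(a))/(b-a)$ with $a\ne b$. The following assumption is in force throughout.

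\begin{assumption}[\textbf{Activation and self-excitation}]\label{ass}
The function $\phi:\real\to[0,M]$ is nondecreasing, nonconstant, and Lipschitz, with least Lipschitz constant $\ell$. Moreover, $\ell W_{ii}<1$ for every $i$.
\end{assumption}

The supremum of the chord slopes is $\ell$. It is attained exactly when $\phi$ is affine with slope $\ell$ on some interval. All trajectories of~\eqref{eq:FR} are bounded in forward time, the cube $[0,M]^N$ is forward invariant, and an equilibrium exists by Brouwer's theorem.

\subsection{Diagonal stability}

\begin{definition}[\textbf{Lyapunov diagonal stability}]
A matrix $A$ is in $\LDS$ if $PA+A^\top P\prec0$ for some diagonal $P\succ0$, called a certificate.
\end{definition}

Principal submatrices inherit this property. It is an open condition, and a certificate for $gW-\Id$ also serves for all smaller $g\ge0$. Hence
\[
\{g\ge0:\ gW-\Id\in\LDS\}=[0,g^\star),\qquad 0<g^\star\le\infty .
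\]
We use the following theorem of the alternative.

\begin{lemma}[\textbf{Barker, Berman, and Plemmons}~\citep{BBP}]\label{lem:BBP}
$A\notin\LDS$ if and only if there is a nonzero symmetric $\Sigma\succeq0$ with $(A\Sigma)_{ii}\ge0$ for all $i$.
\end{lemma}

\subsection{Correlated equilibria}

Since $\phi$ need not be invertible, we define the function in~\eqref{eq:energy} as the convex conjugate
\[
F(y)=\sup_{v\in\real}\Big(yv-\int_0^v\phi(s)\,ds\Big)\in[0,\infty].
\]
It is $1/\ell$-strongly convex, and $v\in\partial F(y)$ if and only if $y=\phi(v)$. For the saturating activation, $F(y)=y^2/2$ on $[0,1]$.

For each $h\in\real$, the function $y\mapsto F(y)-\frac12W_{ii}y^2-hy$ is strongly convex. Its minimizer, the \emph{best response} $b_i(h)$, is the unique solution of $y=\phi(W_{ii}y+h)$. Equivalently,
\begin{equation}\label{eq:BR}
b_i=\phi\circ\chi_i^{-1},\qquad \chi_i(v)=v-W_{ii}\phi(v),
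\end{equation}
where $\chi_i$ is an increasing bi-Lipschitz bijection of $\real$.

\begin{definition}[\textbf{Correlated equilibrium}]
The law of a random vector $R\in[0,M]^N$ is a correlated equilibrium if
$\EE[\En^i(R)]\le\EE[\En^i(\psi(R_i),R_{-i})]$ for all $i$ and all Borel maps $\psi:[0,M]\to[0,M]$.
\end{definition}

\begin{lemma}[\textbf{Fixed-point form}]\label{lem:CE}
If there are $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_N$ such that
\begin{equation}\label{eq:CE}
R_i=\phi\big(\EE[(WR+u)_i\mid\mathcal G_i]\big)\quad\text{for all }i,
\end{equation}
then the law of $R$ is a correlated equilibrium. Conversely, every correlated equilibrium satisfies~\eqref{eq:CE} with $\mathcal G_i=\sigma(R_i)$.
\end{lemma}

\begin{proof}
In both directions $R_i$ is $\mathcal G_i$-measurable. Put $H_i=\EE[h_i(R)\mid\mathcal G_i]$. Then~\eqref{eq:CE} is equivalent to $R_i=b_i(H_i)$. For any $\mathcal G_i$-measurable $Y\in[0,M]$,
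\[
\EE[\En^i(Y,R_{-i})]=\EE\big[F(Y)-\tfrac12W_{ii}Y^2-H_iY\big].
\]
The right side is minimized by $Y=b_i(H_i)$. The minimum is finite because $H_i$ is bounded, so the minimizer is almost surely unique. Both claims follow.
\end{proof}

In particular, the point mass at an equilibrium of~\eqref{eq:FR} is a correlated equilibrium.

\section{Correlated equilibria in time and in space}

\subsection{Long-run statistics}

Along a trajectory of~\eqref{eq:FR}, set $v=Wx+u$ and $r=\Phi(v)$. As is well known~\citep{Miller}, the voltage $v$ satisfies
\begin{equation}\label{eq:volt}
\dot v=-v+W\Phi(v)+u .
\end{equation}

\begin{theorem}[\textbf{Long-run statistics are correlated equilibria}]\label{thm:time}
Let Assumption~\ref{ass} hold, and consider any trajectory of~\eqref{eq:FR}.
\begin{enumerate}
\item[(i)] For all $T>0$, all $i$, and all Borel $\psi:[0,M]\to[0,M]$, the integral in~\eqref{eq:regretmain} is at most $M|v_i(T)-v_i(0)|$. If $x(0)\in[0,M]^N$, then~\eqref{eq:regretmain} holds.
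\item[(ii)] Let $\mu_T$ be the law of $r(t)$ for $t$ uniform in $[0,T]$. Every weak limit point of $\mu_T$ as $T\to\infty$ is a correlated equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
For every bounded Borel function $f$,
\begin{equation}\label{eq:cross}
\int_0^Tf(v_i)\,\dot v_i\,dt=\int_{v_i(0)}^{v_i(T)}f(s)\,ds .
\end{equation}
Indeed, this holds for continuous $f$ and is preserved by bounded pointwise limits.

(i) Since $v_i\in\partial F(r_i)$, the number $v_i-(Wr+u)_i=-\dot v_i$ is a subgradient of the convex function $\En^i(\cdot,r_{-i})$ at $r_i$. Therefore
\[
\En^i(r)-\En^i(\psi(r_i),r_{-i})\le\big(\psi(r_i)-r_i\big)\dot v_i .
\]
Apply~\eqref{eq:cross} to $f=\psi\circ\phi-\phi$, which satisfies $|f|\le M$. For the last claim, use $v(T)-v(0)=W(x(T)-x(0))$.

(ii) Let $\mu_{T_k}\to\mu$ with $T_k\to\infty$. The voltage is bounded, so along a subsequence its empirical laws converge to the law of a bounded random vector $V$. Then $R=\Phi(V)$ has law $\mu$. Divide~\eqref{eq:cross} by $T_k$ and use~\eqref{eq:volt}. In the limit,
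\begin{equation}\label{eq:calib}
\EE\big[f(V_i)\big((WR+u)_i-V_i\big)\big]=0
\end{equation}
for every bounded continuous $f$. Thus $V_i=\EE[(WR+u)_i\mid V_i]$, and Lemma~\ref{lem:CE} applies with $\mathcal G_i=\sigma(V_i)$.
\end{proof}

\begin{remark}[\textbf{Voltage models}]
The proof also applies to $\tau_i\dot v_i=-v_i+(W\Phi(v)+u)_i$ with arbitrary $\tau_i>0$. The regret is then at most $\tau_iM|v_i(T)-v_i(0)|$.
\end{remark}

\subsection{Mosaics}

\begin{definition}[\textbf{Mosaic}]
Let $\mathcal C_1,\dots,\mathcal C_N$ be finite partitions of a probability space into cells of positive probability. The associated mosaic is the network of the form~\eqref{eq:FR} with a neuron $(i,C)$ for each $C\in\mathcal C_i$, weights $\widehat W_{(i,C),(j,C')}=W_{ij}\PP(C'\mid C)$, and inputs $u_i$.
\end{definition}

The self-weights of a mosaic are the numbers $W_{ii}$, so it satisfies Assumption~\ref{ass}. We identify its state with the random vector $X$ whose entry $X_i$ equals, on $C\in\mathcal C_i$, the state of neuron $(i,C)$. The dynamics become
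\begin{equation}\label{eq:mosaic}
\dot X_i=-X_i+\phi\big(\EE[(WX+u)_i\mid\mathcal C_i]\big).
\end{equation}
Part (i) below is Aumann's passage between information partitions and recommendations~\citep{Aumann}, applied to this network.

\begin{proposition}[\textbf{Mosaics play the same game}]\label{prop:mosaic}
Fix $W$ and $u$.
\begin{enumerate}
\item[(i)] The laws of equilibria of mosaics are exactly the finitely supported correlated equilibria.
\item[(ii)] Every correlated equilibrium is a weak limit of laws of mosaic equilibria, if the inputs of individual neurons may be perturbed by amounts tending uniformly to zero.
\item[(iii)] If $gW-\Id\in\LDS$, then $g\widehat W-\Id\in\LDS$ for every mosaic.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The equilibrium equation of~\eqref{eq:mosaic} is~\eqref{eq:CE}. Conversely, given a finitely supported correlated equilibrium, let $\mathcal C_i$ consist of the level sets of $R_i$.

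(ii) Let $V_i=\EE[(WR+u)_i\mid R_i]$. Define $\mathcal C_i$ by cutting the bounded range of $V_i$ into intervals of length $\eta$, discarding null cells. Put $X_i=\phi(\EE[V_i\mid\mathcal C_i])$. Then $|X_i-R_i|\le\ell\eta$. Moreover, $X$ is an equilibrium for the inputs $u_i+\EE[(W(R-X))_i\mid\mathcal C_i]$. Let $\eta\to0$.

(iii) Let $P=\mathrm{diag}(p_i)$ be a certificate, and give neuron $(i,C)$ the weight $p_i\PP(C)$. The weighted quadratic form of $g\widehat W-\Id$ at a state $X\ne0$ equals $\EE[X^\top P(gW-\Id)X]<0$.
\end{proof}

\section{Uniqueness of the correlated equilibrium}

The condition to be studied is
\begin{equation}\label{eq:D}\tag{D}
gW-\Id\in\LDS\quad\text{for every chord slope $g$ of $\phi$}.
\end{equation}
It fails in exactly two situations. Either $g^\star<\ell$, or $g^\star=\ell$ and $\ell$ is a chord slope. We call the latter the \emph{borderline case}.

\subsection{Sufficiency}

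\begin{proposition}[\textbf{Uniqueness}]\label{prop:unique}
Under~\eqref{eq:D}, every input has exactly one correlated equilibrium.
\end{proposition}

\begin{proof}
Let $r^\star$ be an equilibrium of~\eqref{eq:FR}, with voltage $v^\star$. Let $R$ follow a correlated equilibrium and put $V_i=\EE[(WR+u)_i\mid R_i]$, so that $R=\Phi(V)$. Set $\Delta R=R-r^\star$, $\Delta V=V-v^\star$, and $\Sigma=\EE[\Delta R\,\Delta R^\top]$. Conditioning on $R_i$ gives
\[
(W\Sigma)_{ii}=\EE[\Delta R_i\,(W\Delta R)_i]=\EE[\Delta R_i\,\Delta V_i]\ge0 .
\]
Pointwise, $\Delta R_i^2$ is a chord slope times the nonnegative quantity $\Delta R_i\Delta V_i$. A weighted mean cannot exceed all the values being averaged. Hence there is a chord slope $g_i$ with $\Sigma_{ii}\le g_i(W\Sigma)_{ii}$. For $g=\max_ig_i$, every diagonal entry of $(gW-\Id)\Sigma$ is nonnegative. Lemma~\ref{lem:BBP} forces $\Sigma=0$.
\end{proof}

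The next statement is known when $\ell W-\Id\in\LDS$~\citep{FortiTesi,Betteti,Retnaraj}. We include a proof because~\eqref{eq:D} also allows $g^\star=\ell$, for instance with a logistic activation.

\begin{proposition}[\textbf{Monostability}]\label{prop:mono}
Under~\eqref{eq:D}, every mosaic is monostable at every input.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:mosaic}(iii), it suffices to treat~\eqref{eq:FR} itself. We use induction on $N$. There is a nonzero diagonal $P\succeq0$ with
\[
Q=P(\Id-\ell W)+(\Id-\ell W)^\top P\succeq0 .
\]
If $\ell$ is a chord slope, take a certificate, so that $Q\succ0$. Otherwise take a limit of certificates of trace one as $g\uparrow\ell$. Let $J=\{i:p_i>0\}$. For $j\notin J$ we have $Q_{jj}=0$, and therefore $0=Q_{ij}=-\ell p_iW_{ij}$ for $i\in J$. Thus the subnetwork $J$ is autonomous.

Fix an equilibrium $r^\star$ with voltage $v^\star$, and write $\Delta r$, $\Delta v$ for deviations from it. The function $L=\sum_ip_i\int_{v_i^\star}^{v_i}(\phi(s)-r_i^\star)\,ds$ satisfies
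\[
\frac1{2\ell}\sum_ip_i\Delta r_i^2\le L\le\frac\ell2\sum_ip_i\Delta v_i^2,
\qquad
-\dot L=\sum_ip_i\Delta r_i\Big(\Delta v_i-\frac{\Delta r_i}{\ell}\Big)+\frac{\Delta r^\top Q\,\Delta r}{2\ell}.
\]
Both terms of $-\dot L$ are nonnegative. If $\Delta r_J\ne0$, the second is positive when $\ell$ is a chord slope, and the first is positive when it is not. Hence $\|\Delta r_J(t)\|$ is bounded by a constant times $\|x_J(0)-r_J^\star\|$, and it tends to zero by LaSalle's principle. Since $\dot x_J=-x_J+r_J$, the subnetwork $J$ is GAS.

If other neurons remain, they form a GAS network when $x_J$ is frozen at $r^\star_J$, by the induction hypothesis. A locally Lipschitz cascade is GAS if its driving system is GAS, its driven system is GAS at the driving equilibrium, and all its trajectories are bounded~\citep{Seibert}. This completes the proof.
\end{proof}

\subsection{Necessity}

We first turn the failure of $\LDS$ into a random signal.

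\begin{lemma}[\textbf{A signal on the sphere}]\label{lem:sphere}
Let $0<g\le\ell$ and $gW-\Id\notin\LDS$. There are an integer $1\le d\le1+\sqrt{2N}$, unit vectors $e_1,\dots,e_N\in\real^d$, and numbers $\sigma_i\ge0$, not all zero, with the following property. If $U$ is uniform on the unit sphere of $\real^d$ and $G_i=\langle e_i,U\rangle$, then
\begin{equation}\label{eq:sphere}
\EE\Big[\sum_{j\ne i}W_{ij}\sigma_jG_j\,\Big|\,G_i\Big]=\Big(\frac1g-W_{ii}\Big)\sigma_iG_i\qquad\text{whenever }\sigma_i>0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $\Sigma$ from Lemma~\ref{lem:BBP} for $A=gW-\Id$. Increasing $\Sigma_{ii}$ lowers $(A\Sigma)_{ii}$, because $A_{ii}<0$, and changes no other diagonal entry of $A\Sigma$. We may therefore arrange that
\[
\Sigma\succeq0,\qquad\operatorname{tr}\Sigma=1,\qquad(A\Sigma)_{ii}=0\quad\text{for all }i .
\]
A feasible semidefinite system with $m$ linear equations has a solution whose rank $d$ satisfies $d(d+1)/2\le m$~\citep{Pataki}. With $m=N+1$, this gives $(d-1)^2\le2N$. Write such a solution as $\Sigma_{ij}=\sigma_i\sigma_j\langle e_i,e_j\rangle$. For $\sigma_i>0$, the equation $(A\Sigma)_{ii}=0$ becomes
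\[
\sum_{j\ne i}W_{ij}\sigma_j\langle e_i,e_j\rangle=(1/g-W_{ii})\sigma_i .
\]
By symmetry $\EE[U\mid G_i]=G_ie_i$, and~\eqref{eq:sphere} follows.
\end{proof}

On a straight segment of the activation, this signal is already an equilibrium.

\begin{proposition}[\textbf{Correlation in the linear range}]\label{prop:affine}
Let $r^\star$ be an equilibrium at the input $u$, with voltage $v^\star$. Let $J$ be a nonempty set such that $\phi$ is affine with slope $\ell$ near $v_i^\star$ for each $i\in J$. If $\ell W_{JJ}-\Id\notin\LDS$, then at the same input there is a correlated equilibrium that is not a point mass.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sphere} to $W_{JJ}$ with $g=\ell$, and set $\sigma_i=G_i=0$ outside $J$. Let $R_i=r_i^\star+\varepsilon\sigma_iG_i$. Then
\[
\EE[(WR+u)_i\mid R_i]=v_i^\star+\varepsilon\sigma_iG_i/\ell .
\]
This follows from~\eqref{eq:sphere} if $\sigma_i>0$, and from $\EE[R]=r^\star$ if $\sigma_i=0$. For small $\varepsilon>0$, applying $\phi$ gives~\eqref{eq:CE}.
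\end{proof}

The general case needs two more steps, since the signal must be finite and the activation may be curved. Both rest on one observation. If neuron $j$ randomizes privately without changing its conditional mean, the other neurons do not notice, because their energies are linear in $r_j$. Each neuron can therefore be corrected separately.

\begin{proposition}[\textbf{A finite mosaic with several equilibria}]\label{prop:finite}
If $g^\star<\ell$, then some mosaic, with the number of neurons per population bounded by~\eqref{eq:size}, has at some input both a uniform and a nonuniform equilibrium.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sphere} with $g=g^\star$, and let $J=\{i:\sigma_i>0\}$. Let $n$ be the least odd integer with
\begin{equation}\label{eq:n}
n>(d-1)\,\frac{g^\star}{\ell-g^\star}\,\max_i(1-\ell W_{ii}).
\end{equation}

\emph{Step 1: a finite signal with exact linear regressions.} Given $U$, let $S_i$ be a sum of $n$ random signs of mean $G_i$, all signs being conditionally independent. Put $Z_i=\sigma_iS_i/n$. Then $\EE[Z_i\mid U]=\sigma_iG_i$ and $\EE[Z_i]=0$. Since $n$ is odd, $|Z_i|\ge\sigma_i/n$.

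For $d\ge2$, the variable $(1+G_i)/2$ has the beta law with both parameters equal to $(d-1)/2$. Beta-binomial conjugacy (see~\citep{Diaconis}) gives
\[
\EE[G_i\mid S_i]=\frac{S_i}{n+d-1}.
\]
This also holds for $d=1$, where $S_i=nG_i$. The variable $S_i$ depends on $U$ only through $G_i$. Hence, for $i\in J$, conditional independence and~\eqref{eq:sphere} yield
\begin{equation}\label{eq:reg}
\EE\Big[\sum_{j\ne i}W_{ij}Z_j\,\Big|\,Z_i\Big]=c_iZ_i,\qquad c_i=\frac{n}{n+d-1}\Big(\frac1{g^\star}-W_{ii}\Big).
\end{equation}
Rearranging~\eqref{eq:n} shows that $c_i>1/\ell-W_{ii}>0$.

\emph{Step 2: an operating point where the neurons overreact.} The essential supremum of $\phi'$ is $\ell$. We can therefore choose a point $v^0$ of differentiability, with $g^0=\phi'(v^0)>0$, such that
\[
a_i:=\frac{c_i}{1/g^0-W_{ii}}>1\qquad\text{for all }i\in J .
\]
Put $r^0=\phi(v^0)$ and $h_i^0=v^0-W_{ii}r^0$. By~\eqref{eq:BR}, $b_i(h_i^0)=r^0$ and $b_i'(h_i^0)=(1/g^0-W_{ii})^{-1}$. Consequently, as $\varepsilon\downarrow0$,
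\[
f_i^\varepsilon(t):=\frac{b_i(h_i^0+\varepsilon c_it)-r^0}{\varepsilon}\longrightarrow a_it
\]
uniformly on bounded sets.

\emph{Step 3: erasure cancels the overreaction.} Fix $i\in J$ and $0<\bar\delta_i<(1-1/a_i)\sigma_i/n$. For $|\delta|\le\bar\delta_i$ and each value $z$ of $Z_i$, we have $(z+\delta)/z>1/a_i$. Thus
\[
q_i(z,\delta):=\frac{z}{f_i^\varepsilon(z+\delta)}\longrightarrow\frac{z}{a_i(z+\delta)}\in(0,1),
\]
uniformly in $\delta$. For small $\varepsilon$, the function $q_i$ is therefore continuous in $\delta$ and takes values in $(0,1)$. Moreover,
\[
\EE\big[(Z_i+\delta)\big(1-q_i(Z_i,\delta)\big)\big]\longrightarrow\EE[Z_i+\delta-Z_i/a_i]=\delta
\]
uniformly on $[-\bar\delta_i,\bar\delta_i]$. Fix $\varepsilon$ small enough for all $i\in J$. The intermediate value theorem gives $\delta_i\in(-\bar\delta_i,\bar\delta_i)$ with
\begin{equation}\label{eq:pool}
\EE\big[(Z_i+\delta_i)\big(1-q_i(Z_i,\delta_i)\big)\big]=0 .
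\end{equation}
Given $Z$, draw independent Bernoulli variables $B_i$, $i\in J$, with means $q_i(Z_i,\delta_i)$. Let $\mathcal C_i$ be the partition generated by $B_iZ_i$. Neuron $i$ thus sees $Z_i$ when $B_i=1$, and a blank otherwise. Set $Y_i=B_if_i^\varepsilon(Z_i+\delta_i)$. For $i\notin J$, take $\mathcal C_i$ trivial and $Y_i=\delta_i=c_i=0$. Finally, define
\[
R_i=r^0+\varepsilon Y_i,\qquad u_i=v^0-r^0\sum_jW_{ij}+\varepsilon c_i\delta_i .
\]

\emph{Step 4: verification.} By construction, $\EE[Y_j\mid Z]=Z_j$ for all $j$. Let $i\in J$. Given $Z$, the variable $B_i$ is independent of the $Y_j$ with $j\ne i$, and it depends on $Z$ only through $Z_i$. Therefore~\eqref{eq:reg} gives
\[
H_i:=\EE[h_i(R)\mid\mathcal C_i]=h_i^0+\varepsilon c_i\,\EE[Z_i+\delta_i\mid\mathcal C_i].
\]
On $\{B_i=1\}$, it follows that $b_i(H_i)=r^0+\varepsilon f_i^\varepsilon(Z_i+\delta_i)=R_i$. On $\{B_i=0\}$, equation~\eqref{eq:pool} gives $H_i=h_i^0$, so $b_i(H_i)=r^0=R_i$. For $i\notin J$, the identity $\EE[Y]=0$ again gives $H_i=h_i^0$.

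Hence $R$ is an equilibrium of the mosaic. It is nonuniform, because for $i\in J$ both $Y_i=0$ and $Y_i\ne0$ have positive probability. Any equilibrium of~\eqref{eq:FR} at the input $u$ gives a uniform one. Each partition has at most $n+2$ cells, and $n$ exceeds the right side of~\eqref{eq:n} by at most $2$. This proves the bound~\eqref{eq:size}.
\end{proof}

We can now assemble the main result.

\begin{theorem}[\textbf{Exact characterization of diagonal stability}]\label{thm:main}
Let Assumption~\ref{ass} hold, and consider the following statements.
\begin{enumerate}
\item[(a)] $gW-\Id\in\LDS$ for every chord slope $g$ of $\phi$.
\item[(b)] Every input has a unique correlated equilibrium.
\item[(c)] Every mosaic is monostable at every input.
\item[(d)] Every mosaic has a unique equilibrium at every input.
\end{enumerate}
Then (a)$\iff$(b)$\implies$(c)$\implies$(d). All four are equivalent unless $g^\star=\ell$ and $\ell$ is a chord slope. If $g^\star<\ell$, then (d) already fails for a mosaic obeying the bound~\eqref{eq:size}.
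\end{theorem}

\begin{proof}
Propositions~\ref{prop:unique} and~\ref{prop:mono} show that (a) implies (b) and (c). Clearly (c) implies (d). Suppose that (a) fails. If $g^\star<\ell$, Proposition~\ref{prop:finite} refutes (d), and with Proposition~\ref{prop:mosaic}(i) it refutes (b). In the borderline case, choose $v^\star$ with all entries in the interior of a segment of slope $\ell$, and take $u=v^\star-W\Phi(v^\star)$. Proposition~\ref{prop:affine}, with $J=\{1,\dots,N\}$, refutes (b).
\end{proof}

\subsection{Consequences for stability analysis}

\begin{corollary}[\textbf{Separable Lyapunov functions}]\label{cor:sep}
Suppose that for every input there are a vector $r^\star$ and a $C^1$ function $L(v)=\sum_iL_i(v_i)$ such that $\dot L\le0$ along~\eqref{eq:volt} on all of $\real^N$, with equality only where $\Phi(v)=r^\star$. Then~\eqref{eq:D} holds.
\end{corollary}

\begin{proof}
Let $R$ follow a correlated equilibrium and put $V_i=\EE[(WR+u)_i\mid R_i]$. Then $R=\Phi(V)$, and
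\[
\EE[\dot L(V)]=\sum_i\EE\big[L_i'(V_i)\big((WR+u)_i-V_i\big)\big]=0 .
\]
Hence $R=r^\star$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}[\textbf{Monostability at one input}]\label{cor:single}
Let $\phi=[\,\cdot\,]_0^1$ and $W_{ii}<1$ for all $i$. Suppose that the point mass at $r^\star$ is the only correlated equilibrium at the input $u$, and that no entry of $v^\star=Wr^\star+u$ equals $0$ or $1$. Then $r^\star$ is GAS for~\eqref{eq:FR}.
\end{corollary}

\begin{proof}
Let $J=\{i:0<v_i^\star<1\}$. The Jacobian at $r^\star$ is block triangular, with diagonal blocks $W_{JJ}-\Id$ and $-\Id$. By Proposition~\ref{prop:affine}, the first block is in $\LDS$ if it is present. So $r^\star$ is locally asymptotically stable.

By Theorem~\ref{thm:time}(ii), the time average of $\|r-r^\star\|$ tends to zero along every trajectory. Since $\dot x=-x+r$, so does the time average of $\|x-r^\star\|$. Every trajectory therefore enters the basin of $r^\star$.
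\end{proof}

\section{Two circuits}

In this section, $\phi=[\,\cdot\,]_0^1$.

\subsection{The E-S-P motif}

\begin{proposition}[\textbf{Patterns behind a monostable population model}]\label{prop:ESP}
The network~\eqref{eq:FR} with weights~\eqref{eq:ESP} is monostable for all $w>0$ and all inputs. If $w\ge17$ and its equilibrium lies in $(0,1)^3$, then the six-neuron ring mosaic of the main text has an unstable uniform equilibrium and at least two nonuniform ones.
\end{proposition}

\begin{proof}
With $y=x_S+x_P$, the pair $(x_E,y)$ obeys the planar Lipschitz system
\[
\dot x_E=-x_E+\phi(u_E-wy),\qquad
\dot y=-y+\phi(wx_E+u_S)+\phi(wx_E-wy+u_P).
\]
After substituting $x_E=\phi(u_E-wy)$, the right side of the second equation is strictly decreasing in $y$. So the equilibrium is unique. The divergence is at most $-2$ almost everywhere, so the flow strictly contracts area. This excludes periodic and homoclinic orbits. By the Poincar\'e-Bendixson theorem, an orbit bounded in both time directions tends to the equilibrium in both directions, and so it is the equilibrium. The global attractor is thus a single point, which is GAS. The remaining equation $\dot x_S=-x_S+\phi(wx_E+u_S)$ is a stable filter, and monostability follows.

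Label the two half circles of each tiling by $\pm1$. Two labelings at an angle $\theta\in[0,\pi]$ have correlation $1-2\theta/\pi$. The correlation matrix $\rho$ therefore has $\rho_{EP}=\rho_{SP}=2/3$ and $\rho_{ES}=1/3$. The matrix $\widehat W$ acts as $W$ on uniform states, and as $W\odot\rho$ on states proportional to the labels. Direct computation gives
\[
\det(\Id-W)=1+w+2w^2,\qquad\det(\Id-W\odot\rho)=1+w+\tfrac59w^2-\tfrac1{27}w^3 .
\]
The second determinant equals $-92/27$ at $w=17$, and its quotient by $w^3$ is decreasing. Hence $\det(\Id-\widehat W)<0$ for $w\ge17$, and the Jacobian $\widehat W-\Id$ has a positive eigenvalue.

The uniform equilibrium is thus a zero of index $-1$ of the map $X\mapsto X-\Phi(\widehat WX+u)$. This map has degree $1$ on large balls, since $\Phi$ is bounded, so it has another zero. That zero is nonuniform by the first part of the proof. Rotating it by $180^\circ$ gives a third.
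\end{proof}

In particular, $W-\Id\notin\LDS$ for $w\ge17$. The degree criterion of~\citep{Betteti} does not cover this motif, because its proof gives every inhibitory unit a self-connection, which S lacks.

\subsection{Unequal time constants}

Evolutionary dynamics in finite games can avoid all correlated equilibria~\citep{Viossat}. In firing-rate networks, a change of time constants alone produces this effect. For $\{i,j\}=\{1,2\}$, consider
\begin{equation}\label{eq:four}
\dot x_i=-x_i+[\,4y_j-500y_i-2\,]_0^1,\qquad
\tau\dot y_i=-y_i+[\,500x_i-1000y_j-45\,]_0^1 .
\end{equation}
The game does not depend on $\tau$, and all self-weights vanish.

\begin{proposition}[\textbf{A rhythm that is not a correlated equilibrium}]\label{prop:hetero}
The only correlated equilibrium of~\eqref{eq:four} is the point mass at $0$. For $\tau=1$, the origin is GAS. For $\tau=1/100$, there is a trajectory for which no limit point of $\mu_T$ is a correlated equilibrium.
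\end{proposition}

\begin{proof}
For $z=(x,y)\in[0,1]^4$, the terms $\pm500x_iy_i$ cancel, and
\[
z^\top(Wz+u)\le-2(x_1+x_2)-41(y_1+y_2)\le0 .
\]
Since $v\phi(v)\ge\phi(v)^2$, equation~\eqref{eq:CE} gives $\EE\|R\|^2\le\EE[R^\top(WR+u)]\le0$ for every correlated equilibrium. This proves the first claim. Corollary~\ref{cor:single} gives the second.

Let $\tau=1/100$ and $\mathcal R_i=\{z\in[0,1]^4:\ y_i\ge1/2,\ y_j\le1/250\}$. Start in $\mathcal R_1$ with $x_1\ge1/2$. In $\mathcal R_1$, while $x_1\ge1/10$, the drive to $y_1$ is at least $1$, and the drives to $y_2$ and $x_1$ are negative. The state therefore stays in $\mathcal R_1$ until $x_1=x_1(0)e^{-t}$ reaches $1/10$, at a time $t_1\in[\ln5,\ln10]$. Meanwhile the drive to $x_2$ is at least $2-4e^{-t/\tau}$, which is at least $1$ for $t\ge\tau\ln4$. Hence $x_2(t_1)\ge1-4^\tau/5>0.79$. Since $\dot x_2\ge-x_2$, we have $x_2>1/2$ throughout $[t_1,t_1+0.2]$.

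We claim that the state enters $\mathcal R_2$ during this interval. Suppose not. Outside $\mathcal R_2$ the drive to $x_1$ is nonpositive, so $x_1\le0.09$ after an additional time $\ln(10/9)$. From then on the drive to $y_1$ is nonpositive, so $y_1\le1/250$ after a further time $\tau\ln250$. From then on the drive to $y_2$ exceeds $1$, so $y_2\ge1/2$ after a further time $\tau\ln2$. These times sum to less than $0.17$, a contradiction.

The state thus reaches $\mathcal R_2$ with $x_2\ge1/2$, and by symmetry the argument repeats forever. Each phase lasts at most $\ln10+0.2$. For a time at least $\ln5$ in each phase, one instantaneous rate equals $1$. No limit point of $\mu_T$ can therefore be the point mass at $0$.
\end{proof}

\end{document}
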